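# Recombining Scenario Trees of Bounded Width for Arbitrary Bounded Input and Lipschitz Convex Programs of Fixed State Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Every bounded discrete-time process can be replaced by a recombining scenario tree whose number of nodes per stage depends neither on the process nor on the horizon. The tree reproduces, up to $\varepsilon$ per stage, the optimal values of all convex multistage programs with deterministic linear dynamics in $d$ state variables, 1-Lipschitz stage costs and a unit mean-square bound on the outputs. Its width depends only on $d$, $\varepsilon$ and the dimension of the input. No Markov, memory, mixing, stationarity or continuity assumption is made on the input, and the dynamics need not be stable. The decisions recombine as well: $O(\varepsilon^{-2})$ sweeps with one control point per node give an $\varepsilon$-optimal policy for the original process. The approximation of values extends to storage problems with hard bounds and arbitrary capacities. Our bound on the width is of tower type. We show that at least exponential growth in $d$ is necessary, and that no analogous theorem holds for the nested distance.

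**Keywords.** Multistage Stochastic Programming, Recombining Scenario Trees, Regularity Lemma

**AMS subject classification.** 90C15, 90C39, 93E20

## Introduction

Recombination can keep the size of a scenario tree proportional to the number $T$ of stages. Küchler and Vigerske [9] showed how to profit from it when the input is not Markovian and constraints link the stages. They left two difficulties. Their tree construction relies on short-term memory and on continuous conditional distributions, and its consistency is not analyzed. Moreover, their controls do not recombine, so the number of control points may still grow exponentially.

Küchler [8] later studied consistency under continuity assumptions. For Markov input, error bounds for recombining trees are given in [2, 12]. For general input, the usual tool is the nested distance [14]. Finite Markov chains are dense in this distance for each fixed $T$ [3], but the tree sizes in the recent analysis [15] are exponential in $T$. On the algorithmic side, the complexity bounds [10, 11, 19] for dual dynamic programming start from a given stagewise independent or finite model of the input.

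We prove that, for Lipschitz convex programs with a fixed number of state variables, boundedness is the only assumption needed on the input (Theorem 4). The histories at each stage can be sorted into boundedly many clusters so that one recombining tree serves all such programs, up to a prescribed error per stage. The programs may act on any time scale. For instance, a reservoir may take a fixed fraction of the horizon to fill, and then the horizon cannot simply be cut into independent blocks. The clusters therefore record forecasts on several time scales, and the main point is that boundedly many scales suffice.

The proof follows the pattern of regularity lemmas [7, 16]. As in [17], a bounded number of improvement steps leads to a solution of bounded complexity. We also use the inner–outer factorization of time-varying systems [6], stopping times on shifted grids as in harmonic analysis, and the shifting technique of [1]. Lemma 6 is a time-varying relative of classical estimates for filters of finite order [5, 13]. Averaging the states within a node is a form of aggregation, cf. [18].

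Section 1 defines the programs and trees and states the theorem. Section 2 shows that trees with a certain regularity are accurate, and Section 3 constructs them. Section 4 treats storage problems and a lower bound. Section 5 lists what remains open.

# 1 Problem Formulation

## 1.1 Convex multistage programs with linear dynamics

Let $\zeta=(\zeta_t)_{t=1,\dots,T}$ take values in $[-1,1]^s$ and be adapted to a filtration $(\mathcal F_t)$. Write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. For a vector-valued process $y$, put $\|y\|^2=\frac1T\sum_t\mathbb E|y_t|^2$, where $|\cdot|$ is the Euclidean norm. We consider

$$
\text{(P)}\qquad v(\zeta)=\inf\left\{\frac1T\,\mathbb E\sum_{t=1}^Tf_t(y_t,\zeta_t):\ 
\begin{array}{l}x_0=0,\quad x_t=A_tx_{t-1}+B_tu_t\in\mathbb R^d,\\ y_t=C_tx_{t-1}+D_tu_t,\quad u\text{ adapted},\quad\|y\|\le1\end{array}\right\}.
$$

The matrices are deterministic and arbitrary. The dimensions of the controls $u_t$ and outputs $y_t$ are arbitrary, too.

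**Assumption 1.** *Each $f_t$ is finite and convex in $y$, and $|f_t(y,z)-f_t(y',z')|\le|y-y'|+|z-z'|_\infty$.*

We denote the class of these programs by $\mathcal C_d$, where $d\ge1$.

**Remark 1.** Other Lipschitz constants and other bounds on $\|y\|$ are covered by scaling. The bound on $\|y\|$ can be omitted whenever it is inactive. Neither the states nor the Lipschitz constants of the cost-to-go functions are assumed to be bounded.

A block matrix $F=(F_{rt})_{r,t\le T}$ has *order at most $d$* if, for every $c$, the corners $(F_{rt})_{r\le c<t}$ and $(F_{rt})_{t\le c<r}$ have rank at most $d$.

**Lemma 2.** *There is a block lower triangular matrix $G$ of order at most $d$ with $G^\top G=I$ such that, for any filtration, the outputs of adapted controls are exactly the processes $Gh$ with $h$ adapted. The output $Gh$ is produced by a feedback $u_t=L_tx_{t-1}+N_th_t$. The matrices $G,L_t,N_t$ depend only on the dynamics.*

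*Proof.* Let $Y_r$ be the space of output sequences of deterministic controls that vanish before stage $r$. Take an orthonormal basis of $Y_r\ominus Y_{r+1}$ as block column $r$ of $G$. The output of an adapted control is a sum over $r$ of $\mathcal F_r$-measurable elements of $Y_r$. Hence its coordinates $h$ are adapted.

Let $u_t=L_tx_{t-1}$ be a Riccati feedback that minimizes $\sum_t|y_t|^2$. From any state at stage $r$, it yields the unique continuation $(y_t)_{t>r}$ orthogonal to $Y_{r+1}$. Each column in block $r$ is therefore produced by one control at stage $r$, followed by this feedback. These controls form $N_r$. Superposition gives the feedback formula, and it shows that the lower corner at $c$ factors through $x_c\in\mathbb R^d$. □

On adapted processes, the adjoint of $G$ is $(G^*g)_r=\mathbb E_r(G^\top g)_r$. Thus $\Pi=GG^*$ is the orthogonal projection onto the outputs.

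## 1.2 Recombining scenario trees

A *recombining tree of width $W$* is a Markov chain $(S_t)$ with at most $W$ states, called nodes, per stage. Each node carries a value $\xi_t\in[-1,1]^s$. The value $v(\xi)$ refers to controls adapted to the chain. Histories that end in the same node share their subtree, as in condition (1) of [9]. An arbitrarily small perturbation makes the values of the nodes at each stage distinct, so that $\xi$ itself generates the filtration.

All intervals below are intervals of integers. A family of intervals is *laminar* if any two members are nested or disjoint.

A *stack clustering* consists of a laminar family of subintervals of $\{1,\dots,T\}$, including the whole set and all singletons, and a finitely valued $\mathcal F_{\min P}$-measurable *label* $X_P$ for each member $P$. The label is remembered during $P$ and forgotten afterwards. Put

$$
\mathcal B_{r,t}=\sigma(X_P:\ r,t\in P)\subset\mathcal F_{r\wedge t},\qquad\mathcal A_t=\mathcal B_{t,t}.
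$$

The clustering has *size $W$* if every stage lies in at most $W$ members and every $\mathcal A_t$ has at most $W$ atoms.

The *tree of the clustering* has the atoms of $\mathcal A_t$ as nodes at stage $t$, and starts with their true probabilities. It moves from $\alpha$ to $\alpha'$ with probability $\mathbb P[\alpha'|\beta]$, where $\beta$ is the atom of $\mathcal B_{t,t+1}$ containing $\alpha$. By induction, $S_t=\alpha$ has probability $\mathbb P[\alpha]$.

We call $\phi$ a *node process* if each $\phi_t$ is $\mathcal A_t$-measurable. Its copy $\phi^\circ_t=\phi_t(S_t)$ on the tree has the same norm. For node processes, define

$$
(\hat Gh)_t=\sum_{r\le t}G_{tr}\,\mathbb E[h_r|\mathcal B_{r,t}],\qquad(\hat G^*g)_r=\sum_{t\ge r}G_{tr}^\top\,\mathbb E[g_t|\mathcal B_{r,t}].
$$

**Lemma 3.** *On the tree,*

$$
(\hat Gh)^\circ_t=\mathbb E[(Gh^\circ)_t|S_t],\qquad(\hat G^*g)^\circ_r=\mathbb E[(G^\top g^\circ)_r|S_1,\dots,S_r].
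$$

*In particular, $\hat G$ and $\hat G^*$ are contractions.*

*Proof.* For $r<t$, the transition operator from $r$ to $t$ is the product of the conditional expectations given $\mathcal B_{i,i+1}$, $r\le i<t$. All these $\sigma$-fields contain $\mathcal B_{r,t}$.

Let $c$ be the right end of the largest member that contains $r$ but not $t$. By laminarity, a member containing $c$ and $c+1$ contains $r$, and hence $t$. Thus $\mathcal B_{c,c+1}=\mathcal B_{r,t}$, and the product equals $\mathbb E[\,\cdot\,|\mathcal B_{r,t}]$. The backward transition operator is its adjoint and has the same form. □

Consequently, $\hat G$ is evaluated by one forward sweep that propagates the mean state $\mathbb E[x_t|S_t]$ under the feedback of Lemma 2. The adjoint backward sweep evaluates $\hat G^*$. Each sweep keeps one $d$-vector per node.

**Theorem 4.** *For all $d$, $s$ and $\varepsilon\in(0,1)$ there is a number $W=W(d,s,\varepsilon)$ with the following property. For every $T$ and every adapted process $\zeta$ with values in $[-1,1]^s$, there is a stack clustering of size $W$ whose tree $\xi$ satisfies, for all programs in $\mathcal C_d$ simultaneously:*

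1. *$|v(\zeta)-v(\xi)|\le\varepsilon$.*
2. *With $O(\varepsilon^{-2})$ sweeps through the tree, Algorithm 1 below finds a node process $h$ such that $u_t=L_tx_{t-1}+N_th_t$ is feasible and $\varepsilon$-optimal for the original process $\zeta$.*

The proof is completed in Section 3.

# 2 Solving a program on a regular tree

## 2.1 Regular clusterings

A bounded number of clusters cannot retain everything that the history says about the future. We only ask that any single piece of discarded information be nearly uncorrelated with most stages, on every time scale.

**Definition 5.** Let $\mathcal A^0_t\subset\mathcal F_t$ be finite $\sigma$-fields, and put $[g]_i=\mathbb E\,|\mathbb E[g|\mathcal A^0_i]|$ for random vectors $g$. Let $\delta\in(0,1)$. A stack clustering with $\mathcal A_t\supset\mathcal A_t^0$ is *$\delta$-regular over $\mathcal A^0$* if there is a set $Z$ of at most $\delta T$ stages such that

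$$
\sum_{i\in I}[g]_i^2\le\delta\,|I|\,\mathbb E|g|^2\tag{1}
$$

for every interval of stages $I\not\subset Z$, all $r\le t$ in $I$, and all $g\in L^2(\mathcal F_r)$ with $\mathbb E[g|\mathcal B_{r,t}]=0$.

The next lemma shows that errors on different time scales do not accumulate under a matrix of low order. We write $\langle\cdot,\cdot\rangle$ for the trace inner product of matrices.

**Lemma 6.** *Let $F$ have norm at most 1 and order at most $d$. Let $M_{rt}$ be blocks with $M_{rr}=0$ and $\|M_{rt}\|\le b_ra_tm_{rt}$, where $\sum a_t^2\le T$, $\sum b_r^2\le T$ and $0\le m_{rt}\le1$. Suppose that*

$$
\sum_{t\in I}a_t^2m_{rt}^2\le\theta\sum_{t\in I}(1+a_t^2)\quad\text{for all $r$ and all intervals $I\ni r$.}\tag{2}
$$

*Then $\left|\sum_{r,t}\langle F_{rt},M_{rt}\rangle\right|\le64\,d\,\theta^{1/8}\,T$.*

*Proof.* By time reversal, it suffices to bound the sum over $r<t$ by half this amount. Put

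$$
\nu_i=1+a_i^2+b_i^2,\qquad\mu_c=\nu_c+\nu_{c+1},\qquad\mu(r,t)=\sum_{r\le c<t}\mu_c .
$$

Let $F^c$ and $M^c$ be the matrices with blocks $F_{rt}$ and $M_{rt}/\mu(r,t)$ for $r\le c<t$. The trace norm of $F^c$ is at most $d$, so

$$
\Big|\sum_{r<t}\langle F_{rt},M_{rt}\rangle\Big|=\Big|\sum_c\mu_c\langle F^c,M^c\rangle\Big|\le6dT\max_c\|M^c\|.\tag{3}
$$

Fix $c$ and put $\rho_r=\sum_{r\le i\le c}\nu_i$ and $\tau_t=\sum_{c<i\le t}\nu_i$. Then $\mu(r,t)\ge\rho_r+\tau_t$. For fixed $r$, (2) gives

$$
V(x):=\sum_{t>c:\ \tau_t\le x}a_t^2m_{rt}^2\le\min\{x,\theta(\rho_r+x)\}\le\theta^{1/4}x^{3/4}(\rho_r+x)^{1/4}.
$$

Partial summation and $\int_0^\infty x^{-3/4}(1+x)^{-3/4}dx<16/3$ yield

$$
\sum_{t>c}\frac{a_t^2m_{rt}^2}{(\rho_r+\tau_t)\sqrt{\tau_t}}\le\frac32\int_0^\infty\frac{V(x)\,dx}{(\rho_r+x)x^{3/2}}\le\frac{8\theta^{1/4}}{\sqrt{\rho_r}}.
$$

By the Cauchy–Schwarz inequality, every real vector $z$ satisfies

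$$
\sum_{r\le c}\Big(\sum_{t>c}\frac{b_ra_tm_{rt}z_t}{\rho_r+\tau_t}\Big)^2\le8\theta^{1/4}\sum_{t>c}z_t^2\sum_{r\le c}\frac{b_r^2\sqrt{\tau_t}}{\sqrt{\rho_r}\,(\rho_r+\tau_t)}.
$$

Since $b_r^2\le\nu_r$, the last sum over $r$ is at most $\int_0^\infty\sqrt{\tau_t}\,\rho^{-1/2}(\rho+\tau_t)^{-1}d\rho=\pi$. Hence $\|M^c\|^2\le8\pi\theta^{1/4}$, and (3) finishes the proof. □

## 2.2 Replacing the history by the current node

A decision with long-lasting effects makes single coordinates of $h$ large. We therefore need a class somewhat wider than the bounded processes.

Call $w$ *simple over $\mathcal A^0$* if the stages can be partitioned into intervals $Q$, called segments, such that

- $w_t$ is measurable with respect to $\mathcal A^0_Q=\bigcap_{i\in Q}\mathcal A_i^0$ for $t\in Q$, and
- $\sum_{t\in Q}\|w_t\|_\infty^2\le|Q|$.

If each $w_t$ is $\mathcal A^0_t$-measurable and $|w_t|\le1$, then $w$ is simple. A simple process stays simple when the $\sigma$-fields are enlarged.

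**Proposition 7.** *There is an absolute constant $c_0$ such that, if the clustering is $\delta$-regular over $\mathcal A^0$ and $w$ is simple over $\mathcal A^0$,*

$$
\|Gw-\hat Gw\|\le c_0d\,\delta^{1/24},\qquad\|G^*w-\hat G^*w\|\le c_0d\,\delta^{1/24}.
$$

*Proof.* Set $w$ to zero on all segments contained in $Z$. All four operators are contractions, so this changes each difference by at most $2\sqrt\delta$.

Let $F=G$ or $F=G^\top$. The inner product of the corresponding difference with an adapted process $e$, $\|e\|\le1$, equals $\frac1T\sum\langle F_{rt},M_{rt}\rangle$, where

$$
M_{rt}=\mathbb E[g_{rt}w_t^\top],\qquad g_{rt}=\mathbb E_{r\wedge t}\,e_r-\mathbb E[e_r|\mathcal B_{r,t}].
$$

Note that $M_{rr}=0$. Put $a_t=\|w_t\|_\infty$ and $b_r=\|e_r\|_2$. For $t$ in a segment $Q\not\subset Z$, put $m_{rt}=\mathbb E|\mathbb E[g_{rt}|\mathcal A^0_Q]|/b_r$. Put $m_{rt}=0$ on the other segments or if $b_r=0$. Then $m_{rt}\le1$ and $\|M_{rt}\|\le b_ra_tm_{rt}$.

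We claim that every interval $I\ni r$ satisfies

$$
\sum_{Q\subset I}|Q|\max_{t\in Q}m_{rt}^2\le24\,\delta^{1/3}|I|.\tag{4}
$$

We may assume $I\not\subset Z$ and, by scaling, $b_r=1$. Put $\lambda=\delta^{1/3}$. Classify the stages $t\in I$ by the side of $r$ on which they lie and by the integer parts of $\|\mathbb E_{r\wedge t}e_r\|_2^2/\lambda$ and $\|\mathbb E[e_r|\mathcal B_{r,t}]\|_2^2/\lambda$. There are at most $8\lambda^{-2}$ classes.

On each side of $r$, both families of $\sigma$-fields are monotone in $t$. By the Pythagorean theorem, the vectors $g_{rt}$ within one class differ by at most $2\sqrt\lambda$ in $L^2$. Choose one of them from each class. Each chosen vector $g$ satisfies (1). For $t,i\in Q\subset I$ we have

$$
m_{rt}^2\le8\lambda+2\sum_g[g]_i^2.
$$

Maximizing over $t\in Q$ and summing over $i$ and $Q$ gives the bound $(8\lambda+16\lambda^{-2}\delta)|I|$, which is (4).

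At most two segments meet $I$ without being contained in it. For such a segment $Q$, apply (4) to $I\cup Q$. This gives $\max_Qm_{rt}^2\le24\delta^{1/3}(1+|I|/|Q|)$, and therefore

$$
\sum_{t\in I\cap Q}a_t^2m_{rt}^2\le24\,\delta^{1/3}\Big(|I|+\sum_{t\in I\cap Q}a_t^2\Big).
$$

Together with (4), this proves (2) for $\theta=72\delta^{1/3}$. Now apply Lemma 6. □

**Lemma 8.** *If the clustering has size $W$ and $\phi$ is a node process with $|\phi_t|\le1$, then $\hat G^*\phi/(2\sqrt W)$ is a sum of at most $W$ processes that are simple over $(\mathcal A_t)$.*

*Proof.* For a member $Q$ of the laminar family, let $G^Q$ retain those blocks $G_{tr}$ for which $Q$ is the smallest member containing $r$ and $t$. This is the compression of $G$ to $Q$ minus its compressions to the maximal members properly contained in $Q$. Hence $\|G^Q\|\le2$.

With $\mathcal B_Q=\mathcal B_{\min Q,\max Q}$, we have $\hat G^*\phi=\sum_Qh^Q$, where $h^Q=(G^Q)^\top\mathbb E[\phi|\mathcal B_Q]$. On each of the at most $W$ atoms of $\mathcal B_Q$, the sequence $h^Q$ is deterministic and has squared length at most $4|Q|$. Thus $\sum_{r\in Q}\|h_r^Q\|_\infty^2\le4W|Q|$. Finally, group the members by their depth in the family. Members of equal depth are disjoint. □

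## 2.3 Full algorithm

Fix $\varepsilon\in(0,1)$ and $K=\lceil\varepsilon^{-2}\rceil$. Let $\bar\zeta_t$ be a rounding of $\zeta_t$ with $|\bar\zeta_t-\zeta_t|_\infty\le\varepsilon$ and at most $W_0=W_0(s,\varepsilon)$ values. Put $\mathcal A^0_t=\sigma(\bar\zeta_t)$. The Moreau envelope

$$
\tilde f_t(y)=\min_z\Big\{f_t(z,\bar\zeta_t)+\frac{|y-z|^2}{2\varepsilon}\Big\}
$$

lies between $f_t(y,\bar\zeta_t)-\varepsilon/2$ and $f_t(y,\bar\zeta_t)$. Its gradient is bounded by 1 and is $1/\varepsilon$-Lipschitz.

**Algorithm 1** (*Gradient sweeps*). Put $H=\hat G\hat G^*$ and $w^0=0$.

1. For $k=0,\dots,K-1$, compute
$$z=w^k-\varepsilon\nabla\tilde f(Hw^k),\qquad w^{k+1}=z/\max\{1,\|Hz\|\},$$
where the gradient is taken stage by stage.
2. Return $h=\hat G^*w^K/\max\{1,\|\hat G^*w^K\|\}$.

**Proposition 9.** *There is $\gamma=\gamma(\varepsilon)>0$ with the following property. For $j=1,\dots,2K$, let $\mathcal A^j$ be a stack clustering of size $W_j\ge W_{j-1}$ that is $\delta_j$-regular over $\mathcal A^{j-1}$, where*

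$$
2c_0d\,\delta_j^{1/24}\,W_{j-1}^{3/2}\le\gamma.\tag{5}
$$

*Then the tree of $\mathcal A^{2K}$, with values $\xi=\bar\zeta^\circ$, satisfies both assertions of Theorem 4 with $4\varepsilon$ in place of $\varepsilon$.*

*Proof.* Say that a process has *level $j$* if its value at each stage $t$ is $\mathcal A^j_t$-measurable. Let $\hat G_j$ refer to $\mathcal A^j$, so that $\hat G=\hat G_{2K}$. Let $\Pi^\circ$ be the projection onto the outputs on the tree.

*Comparison of the operators.* Let $\phi$ have level $j\le2K-2$ with $|\phi_t|\le1$, and put $\psi=\hat G_{j+1}^*\phi$. By Proposition 7, Lemma 8 and (5), each of

$$
\|G^*\phi-\psi\|,\quad\|G^*\phi-\hat G^*\phi\|,\quad\|G\psi-\hat G_{j+2}\psi\|,\quad\|G\psi-\hat G\psi\|
$$

is at most $\gamma$. The triangle inequality gives

$$
\|\Pi\phi-H\phi\|\le4\gamma,\qquad\|H\phi-\hat G_{j+2}\psi\|\le4\gamma.\tag{6}
$$

By Lemma 3, $\Pi^\circ\phi^\circ=G(\hat G^*\phi)^\circ$, and its conditional expectation given the current node is $(H\phi)^\circ$. Since $G$ is an isometry and $\|G^*\phi\|=\|\Pi\phi\|$,

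$$
\|\Pi^\circ\phi^\circ-(H\phi)^\circ\|^2=\|\hat G^*\phi\|^2-\|H\phi\|^2\le10\gamma.\tag{7}
$$

*Comparison of the iterations.* Run Step 1 three times: with $H$, with $\Pi$, and on the tree with $\Pi^\circ$. All iterates, including the intermediate $z$, are bounded pointwise by $K\varepsilon$. Write $o(1)$ for quantities that tend to zero with $\gamma$ at a rate depending only on $\varepsilon$.

Suppose that the three current iterates agree up to $o(1)$, where node processes are compared with the tree through their copies. Suppose also that the first is within $o(1)$ of level $j\le2K-2$. Its conditional expectation is then an approximation of level $j$ with the same pointwise bound. By (6), (7) and contractivity, the images under $H,\Pi,\Pi^\circ$ agree up to $o(1)$ and are within $o(1)$ of level $j+2$.

The map $\nabla\tilde f$ is Lipschitz and preserves levels. By induction on $k=1,\dots,K$, the three versions of $w^k$ therefore agree up to $o(1)$ and are within $o(1)$ of level $2k-2$. So the three images of $w^K$ agree up to $o(1)$. Since $\|G^*\phi-\hat G^*\phi\|\le\gamma$ above, the returned $h$ also satisfies $\|Gh-\Pi w^K\|=o(1)$.

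*Optimality.* In the second run, $y^k=\Pi w^k$ is the projected gradient method for $\frac1T\mathbb E\sum\tilde f_t(y_t)$ on the feasible set of (P). Its error after $K$ steps is at most the Lipschitz constant of the gradient times the squared initial distance to a minimizer, divided by $2K$ [4, Theorem 3.1; the proof applies in Hilbert space]. This is at most $\varepsilon/2$. The same holds for the third run on the tree.

Smoothing changes objective values by at most $\varepsilon/2$, and rounding by at most $\varepsilon$. Hence $|v(\zeta)-v(\xi)|$ and the suboptimality of the feasible output $Gh$ are both at most $3\varepsilon+o(1)$. □

# 3 Generation of a recombining scenario tree

We first choose labels with arbitrary lifetimes. The following lemma then makes the lifetimes laminar. It extends them only to the right, since a label cannot be used before it is known. For an interval $P$, let $3P$ be $P$ enlarged by $|P|$ points on each side.

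**Lemma 10.** *Let a finite family of intervals, possibly with repetitions, have total length at most $CT$, and let $\eta>0$. One can delete members whose union has at most $\eta T$ points and extend the others to the right, so that the result is laminar and covers each point at most $N'(C,\eta)$ times.*

*Proof.* Two intervals *cross* if they meet and neither contains the other. Fix integers $N,q\ge2$ and delete in four rounds.

1. Delete all members contained in the set of points that lie in more than $N$ of the intervals $3P$. This set has at most $3CT/N$ points. Now no point is covered more than $N$ times, since otherwise the shortest member through it would have been deleted. In particular, each member is crossed by at most $2N$ others.
2. Delete each member that crosses one more than $q$ times as long. The deleted length is at most $2NCT/q$.
3. Assign to $P$ the scale $\lfloor\log_q|P|\rfloor$. Delete the residue class of scales modulo $q$ with the least total length, which is at most $CT/q$. The other scales form bands of consecutive scales. The lengths in a band lie in some range $[\ell,\ell q^q)$, and members of different bands do not cross.
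4. For each band, partition $\mathbb Z$ into cells of length $\ell q^{q+1}$ and delete the members of the band that lie in no single cell. Averaging over shifts of the cells shows that the deleted length can be kept at most $CT/q$.

Choose $N$ and then $q$ so that $C(3/N+(2N+2)/q)\le\eta$. Each connected component of the crossing relation now lies in one band and one cell, so it has at most $Nq^{q+1}$ members. Extend every member to the right end of the union of its component. A point lies in at most $N$ such unions, hence in at most $N^2q^{q+1}$ extended members.

It remains to check laminarity. Extended members of one component are nested. Let two different components have intersecting unions $U$ and $U'$. We use the following fact: if a member $P$ of one component contains a member of the other, then it contains all of them. Indeed, an interval that crosses a subinterval of $P$ meets $P$ without containing it, so it lies in $P$ unless it crosses $P$.

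We may thus assume $U'\subset P$ for a member $P$ of the first component. Suppose that a member $Q$ of the first component starts in $U'\setminus\{\min U'\}$. By the fact above, $Q$ contains no member of the second component, so it lies in one. The same fact then gives $U\subset U'\subset P$. Thus $P$ crosses no other member and $Q=P$, a contradiction. Hence each extended member of the first component contains $U'$ or is disjoint from it. □

Let each $\mathcal A^0_i$ have at most $m$ atoms. For an interval $J\subset\mathbb Z$, define an operator on $L^2(\mathbb P)$ by

$$
\Gamma_Jg=\frac1{|J|}\sum_{i\in J\cap[1,T]}\ \sum_{\alpha\text{ atom of }\mathcal A^0_i}\mathbb E[g1_\alpha]\,1_\alpha .
$$

It is positive, its trace is at most 1, and $|\Gamma_Jg|\le\|g\|_2$ pointwise. For stages $I\subset J$,

$$
\sum_{i\in I}[g]_i^2\le m\,|J|\,\langle g,\Gamma_Jg\rangle,\tag{8}
$$

where the inner product is summed over the coordinates of $g$.

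We use two nested grids of cells $o_\ell+4^\ell k+[0,4^\ell)$, one with $o_\ell=0$ and one with $o_\ell=(4^\ell-1)/3$. For $\ell\ge1$, their cell boundaries are at least $4^{\ell-1}$ apart. Hence every interval $I$ lies in a cell $I^+$ of length $4^\ell\le16|I|$, where $\ell\ge1$ is minimal with $4^{\ell-1}\ge|I|$. The *top cells* are the cells that meet $[1,T]$ and have the length corresponding to $|I|=T$. Their total length is at most $64T$.

**Algorithm 2** (*Regular clustering*). Put $\eta=\delta/(112m)$.

1. *Time scales.* Select the top cells. Within each selected cell $J$, recursively select the maximal cells $J'$ of the same grid with $\|\Gamma_{J'}-\Gamma_J\|_{HS}>\eta$, in the Hilbert–Schmidt norm.
2. *Forecast times.* For each selected $J$, split $J\cap[1,T]$ into runs on which the nondecreasing function $r\mapsto\lfloor\operatorname{tr}(\mathbb E_r\Gamma_J\mathbb E_r)/\eta\rfloor$ is constant.
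3. *Labels.* For a run starting at $a$, take orthonormal eigenfunctions of $\mathbb E_a\Gamma_J\mathbb E_a$ for the eigenvalues above $\eta$. Their values, rounded to multiples of $\eta$, form a label with lifetime $[a,a+|J|)$.
4. *Nesting.* Apply Lemma 10 to the lifetimes with tolerance $\delta/3$, and truncate at $T$. Add the whole horizon with a constant label, and each singleton $\{t\}$ with the atom of $\mathcal A^0_t$ as label. Merge the labels of equal intervals.

**Proposition 11.** *Algorithm 2 yields a stack clustering that is $\delta$-regular over $\mathcal A^0$. Its size is bounded in terms of $m$ and $\delta$ alone.*

*Proof.* Along the cells that contain a uniformly chosen point of a top cell, the operators $\Gamma_J$ form a martingale of Hilbert–Schmidt norm at most 1. Its increments between successive selected cells are orthogonal and exceed $\eta$ in norm. So the selected cells have total length at most $64(1+\eta^{-2})T$.

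Each selected cell has at most $1+1/\eta$ runs. Each label uses at most $1/\eta$ eigenfunctions, and these are bounded by $1/\eta$. Lemma 10 now bounds the size.

Let $Z$ consist of the stages in $3P$ for some deleted lifetime $P$. Then $|Z|\le\delta T$, and $Z$ contains the stages of every selected cell that has lost a label.

Let $I,r,t,g$ be as in Definition 5. By (8), it suffices to bound $\langle g,\Gamma_{I^+}g\rangle$ for scalar $g$ with $\|g\|_2=1$. Let $J$ be the smallest selected cell of the same grid that contains $I^+$. Then $\|\Gamma_{I^+}-\Gamma_J\|\le\eta$, and $J$ has lost no label.

Let $a$ be the start of the run of $J$ that contains $r$. Its label is $\mathcal B_{r,t}$-measurable. Hence $|\langle g,\varphi\rangle|\le\eta$ for each eigenfunction $\varphi$ used in Step 3, and

$$
\langle\mathbb E_ag,\Gamma_J\mathbb E_ag\rangle\le\eta^2+\eta\le2\eta .
$$

The remainder $g'=(\mathbb E_r-\mathbb E_a)g$ satisfies $\langle g',\Gamma_Jg'\rangle\le\operatorname{tr}((\mathbb E_r-\mathbb E_a)\Gamma_J)\le\eta$ by Step 2. Therefore $\langle g,\Gamma_Jg\rangle\le6\eta$ and $\langle g,\Gamma_{I^+}g\rangle\le7\eta$. Since $|I^+|\le16|I|$, (8) gives (1). □

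*Proof of Theorem 4.* Work with accuracy $\varepsilon/4$. Apply Proposition 11 successively for $j=1,\dots,2K$, choosing $\delta_j$ by (5). Neither the construction nor the bounds $W_j$ involve the program, and the bounds depend only on $d,s,\varepsilon$. Proposition 9 concludes the proof. □

For weakly mixing input, the labels can simply be rounded observations. This proves consistency of the construction in [9, Algorithm 2] with one subtree per recombination time and a fixed rounding grid. Neither short-term memory nor continuity is required.

**Proposition 12.** *Let $(\zeta_t)_{t\in\mathbb Z}$ be stationary and weakly mixing with values in $[-1,1]^s$, and let $\mathcal F_t=\sigma(\zeta_1,\dots,\zeta_t)$. Given $d$ and $\varepsilon$, there are $n$ and $q$, depending also on the law of $\zeta$, with the following property. Partition any horizon into blocks of length at least $n$. Let $\xi$ have independent blocks, each distributed as the corresponding block of $\zeta$ rounded down to multiples of $2^{-q}$. Then $|v(\zeta)-v(\xi)|\le\varepsilon$ on $\mathcal C_d$.*

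*Proof.* This is the tree of the clustering that remembers each rounded $\zeta_t$ until the end of its block. We first show that it is $\delta$-regular over any clustering $\mathcal A^0$ of the same kind with a finer partition, block lengths at most $2n_0$ and precision $q_0$, once $n$ and $q$ are large in terms of $n_0,q_0,\delta$.

The atoms of $\mathcal A^0_i$ are shifts of finitely many fixed events. For centered $g$,

$$
\langle g,\Gamma_Ig\rangle\le\|g\|_2^2\Big(|I|^{-2}\sum_{i,i'\in I}\sum_{\alpha,\alpha'}\operatorname{Cov}(1_\alpha,1_{\alpha'})^2\Big)^{1/2},
$$

where $\alpha,\alpha'$ range over the atoms at stages $i,i'$. By weak mixing, the last factor tends to zero as $|I|\to\infty$. So there is $\ell$ such that (1) holds whenever $|I|\ge\ell$.

By martingale convergence, we can choose $k$ and $q\ge q_0$ with the following property. For every atom $\alpha$ at a stage within $\ell$ of $r$, the conditional probabilities of $\alpha$ given $(\zeta_i)_{i\le r}$ and given the rounded $\zeta_{r-k},\dots,\zeta_r$ differ by at most $\sqrt\delta/m$ in $L^2$.

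Let $Z$ consist of the stages within $k+\ell$ of either end of a block. Then $|Z|\le\delta T$ for large $n$. If $|I|<\ell$ and $I\not\subset Z$, the rounded observations just listed are $\mathcal B_{r,t}$-measurable. Hence $[g]_i\le\sqrt\delta\,\|g\|_2$ for $i\in I$, which gives (1).

Now choose increasing parameters $n_j,q_j$ successively so that (5) holds. Given the final partition, obtain the earlier ones by repeated subdivision into blocks with lengths in $[n_j,2n_j]$. Apply Proposition 9 with accuracy $\varepsilon/5$ and a dyadic rounding $\bar\zeta$. Passing to the finer rounding changes values by at most $\varepsilon/5$. □

# 4 Examples

## 4.1 Storage problems with arbitrary capacities

Consider $d$ storages with given initial levels $x_{0,i}\in[0,\bar l_i]$ and the program

$$
\text{(S)}\qquad\min\ \frac1T\,\mathbb E\Big[\sum_{t=1}^Tc_t\big(u_t,(x_{t,i}/\bar l_i)_i,\zeta_t\big)+c_{T+1}(x_T)\Big]
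$$

over adapted controls subject to

$$
x_t=x_{t-1}+u_t,\qquad0\le x_{t,i}\le\bar l_i,\qquad-a_i\le u_{t,i}\le b_i .
$$

The functions $c_t$ are finite, 1-Lipschitz and convex in the decisions. We assume $a_i,b_i\in[1,\kappa]$. The capacities $\bar l_i>0$ are arbitrary.

Up to scaling, the power scheduling model of [9, Section 4.1] has this form when initial operating levels are prescribed and violations of the demand, reserve and final level constraints are charged linearly. A thermal unit acts as a storage whose flow bound is its ramp limit.

**Proposition 13.** *For every adapted $\zeta$ with values in $[-1,1]^s$, there is a recombining tree of width $W(d,s,\kappa,\varepsilon)$ that reproduces the optimal values of all programs* (S) *up to $\varepsilon$.*

*Proof.* Let $I_i$ be the part of $[0,\bar l_i]$ within distance $\kappa T$ of $x_{0,i}$, and let $\Delta_i$ be its length. We define a relaxed program on $2T$ stages, with $\zeta_t=0$ and a frozen state after stage $T$.

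For $t\le T$, its output is $y_t=(u_t,((x_{t,i}-x_{0,i})/\Delta_i)_i)$ and its cost is $c_t+\Lambda p_t$, where

$$
p_t=\sum_i\Big(\operatorname{dist}(u_{t,i},[-a_i,b_i])+\operatorname{dist}(x_{t,i},I_i)/\Delta_i\Big).
$$

For $t>T$, its output is $(x_T-x_0)/T$ and its cost is $c_{T+1}(x_T)/T$. The hard bounds are replaced by $\|y\|\le\kappa\sqrt{2d}$. This is a scaled member of $\mathcal C_d$. Every policy for (S) is feasible in it and has the same total cost.

Conversely, take a relaxed policy that is no worse than $u=0$. By Lipschitz continuity, $\frac1T\mathbb E\sum p_t=O(1/\Lambda)$. Here and below, constants depend only on $d$ and $\kappa$. We repair each coordinate separately, using a parameter $\theta\in(0,1)$.

Let $\bar x$ move from $x_{0,i}$ to the midpoint of $I_i$ at speed $1/2$ and then stay there. Put $z_t=(1-\theta)x_{t,i}+\theta\bar x_t$, and let $z'_t$ be its projection onto $I_i$. The repaired level moves as close to $z'_t$ as the flow bounds allow. It is adapted and feasible.

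For $t\ge\theta T$, the inequality $z'_t\ne z_t$ forces $p_t\ge\theta^2/(4\kappa)$. Each increment of $z'$ lies within $p_t$ of $[-a_i+\theta/2,b_i-\theta/2]$. So the distance $e_t$ from the repaired level to $z'_t$ satisfies

$$
e_t\le(e_{t-1}+p_t-\theta/2)_+,
$$

and it is positive at no more than $\frac2\theta\sum p_t$ stages.

Thus the repaired level equals $z_t$ outside an expected fraction $\beta=O(\theta+\theta^{-2}/\Lambda)$ of the stages. By the Cauchy–Schwarz inequality and the bound on $\|y\|$, the repair changes the first $T$ outputs by $O(\theta+\sqrt\beta)$ on average. The change in $x_T$ is at most the sum of the changes in $u_t$. Hence the expected total cost increases by $O(\theta+\sqrt\beta)T$.

This holds for every input process. Choose $\theta$ small and then $\Lambda$ large, apply Theorem 4 to the extended process, and keep the first $T$ stages of its tree. □

## 4.2 The role of the state dimension

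Let $T=3n$. Let $\zeta_1,\dots,\zeta_n$ be independent uniform signs, put $\zeta_{n+i}=\zeta_i$ for $i\le n$, and let $\zeta_t=0$ for $t>2n$. We use the natural filtration.

**Proposition 14.** *A recombining tree $\xi$ has width $W\ge e^{n/8}$ if either $|v(\zeta)-v(\xi)|\le1/12$ on $\mathcal C_n$, or its nested distance from $\zeta$ for the cost $\sum_t|\zeta_t-\xi_t|$ is at most $T/12$.*

*Proof.* We use two programs and state their total costs. Write $\xi^{\rm mid}=(\xi_{n+1},\dots,\xi_{2n})$, and likewise for $\zeta$.

The first program chooses $x\in\mathbb R^n$ at stage $n$. At stage $n+i$ it has output $y=x_i$ and cost $f(y,z)=\min_{|y'|\le1}\{|y-y'|-zy'\}$. It suffices to use $x\in[-1,1]^n$, where this cost is $-zy$. The value for $\zeta$ is $-n$.

On the tree, an optimal $x$ is a sign vector determined by $S_n$. Call these vectors $z^1,\dots,z^W$, and put $g(x)=\max_k\langle z^k,x\rangle$. The value on the tree is at least $-\mathbb Eg(\xi^{\rm mid})$.

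The second program chooses $x_i$ at stage $n+i$, with output $x_i$ and cost $|x_i-\zeta_{n+i}|$. At each of the last $n$ stages it has output $y=x/\sqrt n$ and cost $g(y)/\sqrt n$. Since $g$ is 1-Lipschitz for the $\ell^1$-norm, copying the input is optimal. The values are $\mathbb Eg(\xi^{\rm mid})$ on the tree and $\mathbb Eg(\zeta^{\rm mid})\le\sqrt{2n\ln W}$ for $\zeta$.

Both programs lie in $\mathcal C_n$, with the bound on $\|y\|$ inactive. Under either hypothesis, their values for $\zeta$ and $\xi$ differ by at most $n/4$. In the second case, this follows from the stability theorem of [14]: for fixed convex decision sets and convex costs that are 1-Lipschitz in the input, optimal values differ by at most the nested distance. Hence $\sqrt{2n\ln W}\ge n/2$. □

Thus $W(d,1,1/12)\ge e^{d/8}$, and Theorem 4 cannot be obtained by approximation in the nested distance.

# 5 Further Developments

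Each application of Algorithm 2 may increase the size doubly exponentially. Our bound on $W$ is therefore a tower of height $O(\varepsilon^{-2})$. The construction also uses exact conditional expectations of the input. Theorem 4 shows that small trees exist on long horizons, but it does not provide a practical generator. The true growth of $W(d,s,\varepsilon)$ remains open.

Hard constraints on individual stages are covered here only through exact penalties or in the form (S). We do not know whether arbitrary time-dependent polyhedral constraints can be allowed. Integer decisions and random matrices in the dynamics are also outside the present argument.
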